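# The worst-case nonergodic rate of the proximal extrapolated gradient method for composite minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the last iterate of Malitsky's proximal extrapolated gradient method with linesearch for convex composite minimization, with a small correction to the rule that caps the stepsizes. Suppose that the gradient is $L$-Lipschitz, the first stepsize is at least $1/L$, and the cap is $\lambda_{\max}=\kappa/L$. Over problems of arbitrary finite dimension with initial error $R$, the worst-case objective error after $N$ iterations has order $LR^2\min\{1,1/N+\kappa^2/N^2\}$. The worst-case residual has order $LR\min\{1,\kappa/N\}$. The constants depend only on the linesearch parameters. Thus every fixed cap gives a nonergodic $O(1/N)$ rate, whereas the uncapped method has no uniform nonergodic rate. The lower bounds come from a smooth convex function on which the linesearch returns stepsizes prescribed in advance. For large $\kappa$, the same example determines the worst-case number of gradient evaluations per iteration.

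**2010 Mathematics Subject Classification:** 65K10, 65Y20, 90C25.

**Keywords:** linesearch, nonmonotone stepsizes, proximal methods, nonergodic convergence, lower bounds.

## 1 Introduction

We are concerned with the problem
$$\min_{x\in\mathcal E}\ \Phi(x):=f(x)+g(x),\tag{1}$$
where $f$ and $g$ are convex and $f$ is differentiable. Malitsky [9] proposed to solve it by
$$y_n=x_n+\tau_n(x_n-x_{n-1}),\qquad x_{n+1}=\operatorname{prox}_{\lambda_ng}(x_n-\lambda_n\nabla f(y_n)).$$
His linesearch for $\tau_n$ and $\lambda_n$ only compares $\nabla f(y_n)$ with $\nabla f(y_{n-1})$. It is cheap and lets the stepsizes grow, but it never examines the point $x_{n+1}$.

The rate proved in [9] is ergodic, and the freedom of the stepsizes is named there as the obstacle to a nonergodic one. The cap $\lambda_{\max}$ on the stepsizes is regarded as a theoretical device and is dropped in the experiments. We show that the cap decides how far the ergodic result can be improved.

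Let $\nabla f$ be $L$-Lipschitz, let $1/L\le\lambda_0\le\lambda_{\max}$, and put $\kappa=L\lambda_{\max}$. Over problems of arbitrary finite dimension with initial error $R$, defined in (4), we prove that
$$\sup\,\bigl(\Phi(x_N)-\Phi^*\bigr)\ \asymp\ LR^2\min\Bigl\{1,\ \frac1N+\frac{\kappa^2}{N^2}\Bigr\}.\tag{2}$$
The lower bound uses $g=0$ and dimension $N+2$. The upper bound follows from an estimate in terms of the actual stepsizes, which needs only a locally Lipschitz gradient. For one range of parameters the capping rule of [9] has to be corrected; see Remark 1.

Section 2 constructs the example and proves both sides of (2). Section 3 applies the example to the cost of the linesearch. Section 4 compares the last iterate with the averaged one.

### 1.1 Preliminaries

Throughout, $\mathcal E$ is a finite-dimensional Euclidean space, $t_+=\max\{t,0\}$, and
$$s(u)=\operatorname{dist}(0,\partial\Phi(u)).$$
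We use two standard facts [1] about a proper l.s.c. convex function $g$. The map $\operatorname{prox}_g$ is nonexpansive, and $p=\operatorname{prox}_g(y)$ holds exactly when $\langle p-y,x-p\rangle\ge g(p)-g(x)$ for all $x$. The latter is called the prox inequality.

### 1.2 Optimization perspective

The usual backtracking rules for the proximal gradient method [2, 12] test the new iterate. They make $\Phi(x_n)$ decrease, so an average bound passes directly to the last iterate. The method of [9] is not a descent method. Neither are the later adaptive methods [8, 10], whose rates concern the best or an averaged iterate. We know of no earlier nonergodic rate for the linesearch of [9].

For gradient descent with a predetermined schedule, two sources of error are known. A Huber function slows down a method whose stepsizes have a small sum [5]. A step that is long compared with that sum can overshoot, as Kornowski and Shamir showed [7]; see also [17]. Our lower bound uses both mechanisms.

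The additional difficulty is that a linesearch chooses its own stepsizes, and on a nearly linear function it increases them geometrically. We control its choices by a chain of coordinates, in the spirit of [11]. Each coordinate carries a penalty that only rejected trial points can see.

### 1.3 Variational inequality perspective

For monotone variational inequalities, the reflected gradient method with a fixed stepsize has last-iterate residual $O(1/\sqrt N)$ [4]. Shen and Kılınç-Karzan [16] obtain nonergodic rates for adaptive extragradient methods whose stepsize rules also use the operator at the new iterate. The adaptive reflected method of [14] has ergodic and best-iterate rates.

Our lower bounds apply to Algorithm 2 of [9] for variational inequalities, since gradients are monotone operators. Our upper bound uses function values and covers only (1).

## 2 Main part

We assume the following.

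- **A1** $f\colon\mathcal E\to\mathbb R$ is convex and differentiable, and $\nabla f$ is locally Lipschitz.
- **A2** $g\colon\mathcal E\to(-\infty,\infty]$ is proper, l.s.c. and convex.
- **A3** Problem (1) has a solution $x^*$. We write $\Phi^*=\Phi(x^*)$.

### 2.1 Algorithm

We state Algorithm 3 of [9] in terms of the ratios $r_n=\lambda_n/\lambda_{n-1}$.

> **Initialization.** Choose $\alpha\in(0,\sqrt2-1)$, $\sigma\in(0,1)$, $\theta\in[1,2]$, $\lambda_{\max}\in(0,\infty]$, a finite $\lambda_0\in(0,\lambda_{\max}]$, and $x_0\in\operatorname{dom}g$. Put $\omega=2-1/\theta$, $a=\omega/\theta$, $r_0=\omega$, $y_0=x_0$ and $x_1=\operatorname{prox}_{\lambda_0g}(x_0-\lambda_0\nabla f(x_0))$.
>
> **Main iteration** ($n\ge1$).
>
> 1. Put $\bar r_n=\sqrt{a+r_{n-1}}$ if $\lambda_{n-1}\le\lambda_{\max}/2$, and $\bar r_n=1$ otherwise.
> 2. For $i=0,1,\dots$ try
> $$r_n=\bar r_n\sigma^i,\quad \lambda_n=r_n\lambda_{n-1},\quad \tau_n=r_n/\omega,\quad y_n=x_n+\tau_n(x_n-x_{n-1}).$$
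> Accept the first index $i=i_n$ for which
> $$\tau_n\lambda_{n-1}\|\nabla f(y_n)-\nabla f(y_{n-1})\|\le\alpha\|y_n-y_{n-1}\|.\tag{3}$$
> 3. Put $x_{n+1}=\operatorname{prox}_{\lambda_ng}(x_n-\lambda_n\nabla f(y_n))$.

The linesearch terminates because $\nabla f$ is Lipschitz on bounded sets. We measure the initial error by
$$R^2=\|x_0-x^*\|^2+\|x_1-x_0\|^2+\lambda_0(\Phi(x_0)-\Phi^*).\tag{4}$$
The ergodic bound of [9] contains the same three kinds of terms.

**Remark 1.** When $\lambda_{n-1}>\lambda_{\max}/2$, the first arXiv version of [9] tries $\tau_n=\sigma^i$. For $\theta>1$ this allows $\lambda_n=\omega\lambda_{n-1}$, so the stepsizes are not capped. We try $r_n=\sigma^i$ instead. Nothing changes if $\lambda_{\max}=\infty$ or $\theta=1$. The latter case is Algorithm 2 of [9].

Note that $1\le\omega\le3/2$ and $3/4\le a\le1$. Let $r_*=(1+\sqrt{1+4a})/2$, so that $r_*^2=a+r_*$ and $3/2\le r_*<2$. We call a sequence of stepsizes *admissible* if it is produced by the formulas above with arbitrary integers $i_n\ge0$, regardless of (3).

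**Lemma 1.** *Every admissible sequence has properties* (i) *and* (ii).

(i) *For $n\ge1$ we have $r_n\le\bar r_n\le r_*$, $\lambda_n\le\lambda_{\max}$ and $r_n^2\le a+r_{n-1}$.*

(ii) *If $i_{j+1}=\dots=i_n=0$, then $\lambda_n\ge\lambda_j/2$. If also $\lambda_j,\dots,\lambda_{n-1}\le\lambda_{\max}/2$, then $\lambda_n\ge\frac12(5/4)^{n-j}\lambda_j$.*

(iii) *If $\nabla f$ is $L$-Lipschitz, the stepsizes of the algorithm satisfy $\lambda_n\ge\frac12\min\{\lambda_0,\sigma\alpha/L\}$.*

*Proof.* The first two claims of (i) follow by induction. The third needs checking only when $\lambda_{n-1}>\lambda_{\max}/2$. In that case $r_{n-1}>1/2$, so $r_n^2\le1<a+r_{n-1}$.

In (ii), the ratio $r_{j+1}$ is at least $\sqrt a$. Each later ratio either equals $1$, which happens only when the previous stepsize exceeds $\lambda_{\max}/2$, or is at least $\sqrt{a+\sqrt a}>5/4$. Both claims follow, since $\frac45\sqrt a>\frac12$.

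A rejected trial has stepsize larger than $\alpha/L$. Hence $i_j>0$ implies $\lambda_j>\sigma\alpha/L$. To get (iii), apply (ii) from the last such $j\le n$, or from $j=0$ if there is none. ∎

A bound similar to (iii) appears in [14].

### 2.2 Prescribed stepsizes

The next theorem shows that convexity and smoothness place almost no restriction on the decisions of the linesearch.

**Theorem 1.** *For $\rho\in(0,1]$ there are $K_0\ge1$ and $c>0$, depending only on $\alpha,\sigma,\rho$, with the following property. Let $\lambda_0,\dots,\lambda_{N-1}$ be admissible, with all $r_n\ge\rho$ and all $L\lambda_n\ge K_0$. Put $S=\sum_{n=0}^{N-1}\lambda_n$.*

*Then there are a convex $f\colon\mathbb R^{N+2}\to\mathbb R$ with $L$-Lipschitz gradient and minimum value $0$, and a point $x_0$ with $R>0$, such that the algorithm with $g=0$ chooses exactly these stepsizes. Moreover,*
$$f(x)\ge\frac{cR^2}{S}\quad\text{for all }x\in\operatorname{conv}\{x_0,\dots,x_N\},\tag{5}$$
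$$f(x_N)\ge cLR^2\frac{\lambda_{N-1}^2}{S^2},\qquad \|\nabla f(x_N)\|\ge cLR\frac{\lambda_{N-1}}S.\tag{6}$$

*Proof.* Write $x=(z,\xi_0,\dots,\xi_N)$, with corresponding unit vectors $\mathbf e,\mathbf e_0,\dots,\mathbf e_N$. Put
$$A=\frac{12}\rho,\qquad W=\frac{2A}\alpha,\qquad K_0=\frac{130A}{(1-\sigma)\rho^2},\qquad \underline\lambda=\min_{n<N}\lambda_n .$$
Let $\phi,\psi\colon\mathbb R\to\mathbb R$ vanish on $(-\infty,0]$ and satisfy
$$\phi'(t)=\min\{W,Lt\},\qquad \psi'(t)=\min\{1,t/(A\underline\lambda)\}\qquad(t\ge0).$$
Set $b_j=(1+\tau_j)\lambda_{j-1}$ for $1\le j<N$, and $b_N=0$. Define
$$f(x)=\phi(z)+\sum_{j=0}^{N-1}\psi(A\xi_j-\xi_{j+1})+\frac L4\sum_{j=1}^N(\xi_j-b_j)_+^2 .$$

This function is convex and nonnegative, and it vanishes at $x^*=0$. The gradient of the first sum has Lipschitz constant at most $(A+1)^2/(A\underline\lambda)\le L/2$. That of the last term has constant $L/2$. Since $\phi'$ is $L$-Lipschitz and $z$ occurs nowhere else, $\nabla f$ is $L$-Lipschitz.

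Take $x_0=4WS\,\mathbf e+\lambda_0\mathbf e_0$. We show by induction that for $0\le n<N$ the stepsize is the prescribed one and
$$\nabla f(y_n)=G_n:=W\mathbf e+A\mathbf e_n-\mathbf e_{n+1}.$$
For $n=0$ this is immediate. Note that $\|G_n\|\le2W$.

Let $1\le n<N$, and consider a trial point $y=x_n+\tau(x_n-x_{n-1})$ with $\tau_n\le\tau\le2$. Its coordinate $z$ is at least $WS\ge W/L$, so $\phi'(z)=W$. With the convention $\lambda_{-1}=\lambda_0$, its other coordinates are
$$\xi_j=\begin{cases}\lambda_{j-1}-A\lambda_j,& j\le n-2,\\ \lambda_{n-2}-(1+\tau)A\lambda_{n-1},& j=n-1,\\ (1+\tau)\lambda_{n-1},& j=n,\\ 0,& j>n.\end{cases}$$
Since $\lambda_{j-1}\le\lambda_j/\rho\le A\lambda_j/2$, we have $-3A\lambda_j\le\xi_j\le-A\lambda_j/2$ for $j<n$. For $j\le n-2$ it follows that
$$A\xi_j-\xi_{j+1}\le-\tfrac12A^2\lambda_j+3A\lambda_{j+1}\le A\lambda_j(6-A/2)\le0 .$$
The expression $A\xi_j-\xi_{j+1}$ is also negative for $j=n-1$. It is zero for $j>n$ and at least $A\underline\lambda$ for $j=n$. Therefore
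$$\nabla f(y)=G_n+\tfrac L2(\tau-\tau_n)\lambda_{n-1}\mathbf e_n.\tag{7}$$

With $G_{-1}=0$, we also have
$$y_{n-1}-y=\lambda_{n-1}\bigl((1+\tau)G_{n-1}-G_{n-2}/\omega\bigr).$$
The coordinate $z$ of this vector and the triangle inequality give
$$\tau\lambda_{n-1}W\le\|y-y_{n-1}\|\le8W\lambda_{n-1}.\tag{8}$$

The trial $\tau=\tau_n$ passes (3), because $\|G_n-G_{n-1}\|\le2A=\alpha W$. Any earlier trial has $\tau-\tau_n\ge(1-\sigma)\tau$ and $\tau\ge\rho/2$. The $\mathbf e_n$-coordinate of $G_n-G_{n-1}$ is positive, so (7) and (8) yield
$$\tau\lambda_{n-1}\|\nabla f(y)-G_{n-1}\|\ge\frac{(1-\sigma)\rho^2}{8}L\lambda_{n-1}^2>16A\lambda_{n-1}\ge\alpha\|y-y_{n-1}\|.$$
Thus every earlier trial is rejected, which completes the induction.

By convexity, $f(x_0)\le\langle G_0,x_0\rangle\le5W^2S$. Hence (4) gives $R^2\le26W^2S^2$. The points $x_0,\dots,x_N$ all have $z\ge3WS$, so $f\ge\phi(3WS)\ge2W^2S$ on their convex hull. This proves (5).

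At $x_N$ we have $\xi_{N-1}<0$ and $\xi_N=\lambda_{N-1}$. Consequently
$$f(x_N)\ge\tfrac L4\lambda_{N-1}^2,\qquad \langle\nabla f(x_N),\mathbf e_N\rangle=\tfrac L2\lambda_{N-1},$$
and (6) follows from the bound on $R$. ∎

### 2.3 Lower bound

We now keep the stepsizes of order $1/L$ for most of the run and let them grow shortly before iteration $N$.

**Theorem 2.** *There are $c,C>0$, depending only on $\alpha$ and $\sigma$, with the following property. Let $L,R>0$, $N\ge1$ and $\kappa=L\lambda_{\max}\in[1,\infty]$. There exist a convex $f\colon\mathbb R^{N+2}\to\mathbb R$ with $L$-Lipschitz gradient and minimum value $0$, and initial data with error $R$ and $1\le L\lambda_0\le\min\{\kappa,C\}$, such that for $g=0$*
$$f(x_N)\ge cLR^2\min\Bigl\{1,\frac1N+\frac{\kappa^2}{N^2}\Bigr\},\qquad \|\nabla f(x_N)\|\ge cLR\min\Bigl\{1,\frac\kappa N\Bigr\}.$$
*In addition, $f\ge cLR^2/N$ on $\operatorname{conv}\{x_0,\dots,x_N\}$.*

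*Proof.* Replacing $f(x)$ by $t^2f(x/t)$ and $x_0$ by $tx_0$ preserves $L$ and the stepsizes, and multiplies the iterates and $R$ by $t$. So it suffices to find an example with some $R>0$. Take $K_0$ from Theorem 1 for $\rho=\sigma/2$.

Suppose first that $\kappa\ge4K_0/\sigma$. Put
$$\lambda_0=\frac{2K_0}{\sigma L},\qquad B=\min\Bigl\{\frac{\lambda_{\max}}2,\frac{N+3}4\lambda_0\Bigr\},\qquad B_n=\max\bigl\{\lambda_0,(4/5)^{N-1-n}B\bigr\}.$$
Bernoulli's inequality gives $B_0=\lambda_0$. Also $B_{N-1}=B$ and $B_{n-1}\le B_n\le\frac54B_{n-1}$.

For $1\le n<N$, let $i_n$ be the least index for which $\lambda_n\le B_n$. If $j=0$ or $i_j>0$, then $\lambda_j\ge\sigma B_j$. Lemma 1(ii), applied from the last such $j\le n$, gives
$$\tfrac\sigma2B_n\le\lambda_n\le B_n .$$
Hence $r_n\ge\rho$ and $L\lambda_n\ge K_0$. Furthermore,
$$S\le N\lambda_0+5B\le6N\lambda_0,\qquad \frac{\lambda_{N-1}}S\ge\frac\sigma{12}\min\Bigl\{\frac{\lambda_{\max}}{2N\lambda_0},\frac14\Bigr\}.$$
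All three claims now follow from (5) and (6).

Suppose next that $\kappa<4K_0/\sigma$. Take $f(x)=\phi(z)$ with $W=1$, and put $\lambda_0=\lambda_{\max}$, $S=N\lambda_0$ and $x_0=4S\mathbf e$. The gradient equals $\mathbf e$ at all points involved, so every stepsize is $\lambda_0$. We have $R^2\le21S^2$, $\|\nabla f(x_N)\|=1$, and $f\ge2S$ on the convex hull of the iterates. Since $S=N\kappa/L$ and $\kappa$ is bounded, the claims follow. ∎

### 2.4 Rate of convergence

We show that Theorem 2 cannot be strengthened, even with an arbitrary $g$. Put
$$\varepsilon=\frac{1-\alpha(1+\sqrt2)}8,\qquad \beta=\theta-\frac12,\qquad p_n=y_n-x_n,\qquad q_n=x_{n+1}-y_n,$$
$$E_{n+1}=\beta\alpha\|q_n\|^2+2\varepsilon\bigl(\|p_n\|^2+\|q_n\|^2\bigr).$$
Then
$$\varepsilon\|x_{n+1}-x_n\|^2\le E_{n+1}\le\|p_n\|^2+\|q_n\|^2.\tag{9}$$

For $n\ge1$ let
$$\mu_n=\theta\tau_n\lambda_n=r_n\lambda_n/a,\qquad c_n=\lambda_n+\mu_n-\mu_{n+1}.$$
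Lemma 1(i) and $r_*/a=1/(r_*-1)\le2$ give $\mu_n\le2\lambda_n$ and $0\le c_n\le3\lambda_n$. For $x\in\operatorname{dom}g$ define
$$U_n(x)=\tfrac12\|x_n-x\|^2+\mu_n\bigl(\Phi(x_{n-1})-\Phi(x)\bigr)+E_n .$$

The next lemma is the basic estimate of [9, Section 3]. We repeat its proof in the form we need.

**Lemma 2.** *For $n\ge1$ and $x\in\operatorname{dom}g$,*
$$\tfrac12\|x_{n+1}-x\|^2+(1+\varepsilon)E_{n+1}+(\lambda_n+\mu_n)\bigl(\Phi(x_n)-\Phi(x)\bigr)\le U_n(x).\tag{10}$$
*Equivalently,*
$$U_{n+1}(x)+c_n\bigl(\Phi(x_n)-\Phi(x)\bigr)+\varepsilon E_{n+1}\le U_n(x).\tag{11}$$

*Proof.* The prox inequality for $x_{n+1}$ reads
$$\langle p_n+q_n+\lambda_n\nabla f(y_n),x-x_{n+1}\rangle\ge\lambda_n\bigl(g(x_{n+1})-g(x)\bigr).$$
Test the prox inequality for $x_n$ at $x_{n+1}$ and at $x_{n-1}$, with weights $r_n$ and $r_n\tau_n$. This gives
$$\langle\omega p_n+\lambda_n\nabla f(y_{n-1}),q_n\rangle\ge\lambda_n\bigl((1+\tau_n)g(x_n)-\tau_ng(x_{n-1})-g(x_{n+1})\bigr).$$
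Convexity of $f$ gives
$$\lambda_n\langle\nabla f(y_n),y_n-x\rangle\ge\lambda_n\bigl((1+\tau_n)f(x_n)-\tau_nf(x_{n-1})-f(x)\bigr).$$
Adding the three inequalities and using (3), we obtain
$$\langle p_n+q_n,x-x_{n+1}\rangle+\omega\langle p_n,q_n\rangle+\omega\alpha\|p_n+q_{n-1}\|\,\|q_n\|\ge\lambda_n\bigl((1+\tau_n)\Phi(x_n)-\tau_n\Phi(x_{n-1})-\Phi(x)\bigr).$$
Add $\theta-1$ times the same inequality at $x=x_n$. Since $\theta\omega=2\beta$, the result is
$$\begin{aligned}&\tfrac12\|x_{n+1}-x\|^2+\lambda_n(\Phi(x_n)-\Phi(x))+\mu_n(\Phi(x_n)-\Phi(x_{n-1}))+\beta(\|p_n\|^2+\|q_n\|^2)\\&\qquad\le\tfrac12\|x_n-x\|^2+2\beta\alpha\|p_n+q_{n-1}\|\,\|q_n\|.\end{aligned}$$
Finally,
$$2\|p_n+q_{n-1}\|\,\|q_n\|\le(1+\sqrt2)\|p_n\|^2+\|q_{n-1}\|^2+\sqrt2\|q_n\|^2 .$$
Together with $\beta\ge1/2$ and (9), this proves (10). ∎

In particular,
$$\tfrac12\|x_n-x^*\|^2\le U_n(x^*)\le U_1(x^*)\le4R^2.\tag{12}$$

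Fix $N\ge1$ and write
$$T=\sum_{n=1}^N\lambda_n,\qquad \Lambda=\max_{1\le n\le N}\lambda_n,\qquad H=3\Lambda,\qquad h_m=\sum_{n=m}^{N-1}c_n .$$
The numbers $\mu_n$ and $c_n$ with $n\le N$ are at most $H$, and $h_1\ge T-H$. Until the end of the proof of Theorem 3, $C$ denotes constants that depend only on $\alpha$.

If $s(v)\le V$, then
$$\Phi(x)-\Phi(v)\ge-V\|x-v\|\quad\text{for all }x.\tag{13}$$
Put $C_0=1+1/(2\varepsilon)$. Apply (13) at $x=x_{n-1}$ and use $\|x_{n-1}-v\|\le\|x_n-v\|+\sqrt{E_n/\varepsilon}$. Young's inequality gives
$$U_n(v)\ge\tfrac14\|x_n-v\|^2-C_0H^2V^2\qquad(1\le n\le N).\tag{14}$$
Also, by (9),
$$U_{n+1}(x_n)\le C_0E_{n+1}.\tag{15}$$

We compare the iterates with an exact proximal point sequence whose stepsizes are the numbers $c_n$. Estimates (16) and (17) below are of a classical type [3, 6]. The idea of adding the inequalities of two trajectories, used for (18), comes from the error analysis of gradient flows [13].

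**Lemma 3.** *Let $1\le m<m'\le N$ and $t=h_m-h_{m'}>0$. Let $u_m\in\operatorname{dom}g$ and $u_{n+1}=\operatorname{prox}_{c_n\Phi}(u_n)$, with $u_{n+1}=u_n$ if $c_n=0$. If $s(v)\le V$, then*
$$\|u_{m'}-v\|\le\|u_m-v\|+tV,\tag{16}$$
$$s(u_{m'})^2\le V^2+\|u_m-v\|^2/t^2,\tag{17}$$
$$U_{m'}(u_{m'})\le U_m(u_m)+H\bigl(\Phi(u_m)-\Phi(u_{m'})\bigr).\tag{18}$$

*Proof.* Choose $w\in\partial\Phi(v)$ with $\|w\|\le V$. Since $v=\operatorname{prox}_{c_n\Phi}(v+c_nw)$, nonexpansiveness gives (16).

The prox inequality for $u_{n+1}$ can be written as
$$\tfrac12\|u_{n+1}-x\|^2+c_n\bigl(\Phi(u_{n+1})-\Phi(x)\bigr)+\tfrac12\|u_{n+1}-u_n\|^2\le\tfrac12\|u_n-x\|^2.\tag{19}$$

To prove (17), discard the zero steps. The vectors $w_n=(u_n-u_{n+1})/c_n$ lie in $\partial\Phi(u_{n+1})$, and their norms are nonincreasing by monotonicity of $\partial\Phi$. Let $\eta$ be the last of these norms, so that $s(u_{m'})\le\eta$. From $\Phi(u_n)-\Phi(u_{n+1})\ge c_n\|w_n\|^2$ we get
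$$\Phi(u_{n+1})\ge\Phi(u_{m'})+\eta^2\sum_{n<i<m'}c_i .$$
Summing (19) at $x=v$ therefore yields
$$\tfrac12\|u_{m'}-v\|^2+t\bigl(\Phi(u_{m'})-\Phi(v)\bigr)+\tfrac12t^2\eta^2\le\tfrac12\|u_m-v\|^2 .$$
By (13), the first two terms add up to at least $-\frac12t^2V^2$. This proves (17).

For (18), add (11) at $x=u_{n+1}$ to (19) at $x=x_n$. The terms containing $c_n$ cancel, and we are left with
$$U_{n+1}(u_{n+1})\le U_n(u_n)+\mu_n\bigl(\Phi(u_n)-\Phi(u_{n+1})\bigr).$$
Now sum over $n$, using that $\mu_n\le H$ and that $\Phi(u_n)$ is nonincreasing. ∎

The error in (18) accumulates along the run. We therefore restart the comparison each time the remaining time $h_m$ is halved. The next lemma shows that a restart removes most of the inherited error and increases the slope $s$ only slightly.

**Lemma 4.** *There is $K\ge1$, depending only on $\alpha$, with the following property. Suppose that $h:=h_m\ge KH$, $s(v)\le V$ and $U_m(v)\le\delta^2$. Then there are $m'>m$ and $v'$ such that $h/3\le h_{m'}\le h/2$ and*
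$$s(v')^2\le V^2+K\,\frac{\delta^2+H^2V^2}{h^2},\qquad U_{m'}(v')\le\frac{\delta^2}{18}+KHhV^2.\tag{20}$$

*Proof.* Put $Q=36C_0/\varepsilon$ and require $K\ge12Q$. Let $m_1>m$ be the first index with $h-h_{m_1}\ge QH$. Let $m'$ be the first index with $h_{m'}\le h/2$. Since $c_n\le H$, we have
$$h-h_{m_1}\le2QH\le h/6,\qquad h_{m'}\ge h/3,\qquad m_1<m'.$$

Let $M=\max_{m\le n\le m_1}\|x_n-v\|$. Summing (11) at $x=v$ and using (13), we get $U_n(v)\le\delta^2+2QHVM$ for $m\le n\le m_1$. By (14),
$$\tfrac14M^2\le\delta^2+C_0H^2V^2+2QHVM,$$
and hence
$$M^2\le8\delta^2+CH^2V^2.\tag{21}$$

The same summation, combined with (14) at $n=m_1$ and with $c_n\le H$, gives
$$\sum_{n=m}^{m_1-1}\frac{c_n}H\Bigl[H\bigl(\Phi(x_n)-\Phi(v)\bigr)+\varepsilon E_{n+1}\Bigr]\le\delta^2+C_0H^2V^2 .$$
The weights $c_n/H$ add up to at least $Q$. So for some $j\in[m,m_1)$ the bracket is at most $(\delta^2+C_0H^2V^2)/Q$.

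Put $D=H(\Phi(x_j)-\Phi(v)+VM)$, which is nonnegative by (13). Using $HVM\le M^2/(8Q)+2QH^2V^2$ and (21), we obtain
$$D+\varepsilon E_{j+1}\le\frac{2\delta^2}Q+CH^2V^2.\tag{22}$$

Start the sequence of Lemma 3 at index $j+1$ with $u_{j+1}=x_j$, and put $v'=u_{m'}$. The elapsed time $t=h_{j+1}-h_{m'}$ lies in $[h/3,h]$. By (17), $s(v')^2\le V^2+9M^2/h^2$. In view of (21), this is the first inequality in (20) for a sufficiently large $K$.

By (13) and (16), $\Phi(v')\ge\Phi(v)-VM-hV^2$. Therefore (18), (15) and (22) give
$$U_{m'}(v')\le C_0E_{j+1}+D+HhV^2\le\frac{C_0}\varepsilon\Bigl(\frac{2\delta^2}Q+CH^2V^2\Bigr)+HhV^2 .$$
Since $2C_0/(\varepsilon Q)=1/18$ and $H\le h$, the second inequality in (20) also holds for a sufficiently large $K$. ∎

Working through shorter and shorter final segments of a run is familiar from the analysis of stochastic gradient descent [15]. Here the losses over the segments are summable, so no logarithm appears.

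**Theorem 3.** *Assume A1–A3 and let $\lambda_{\max}\in(0,\infty]$. There is $C$, depending only on $\alpha$, such that for every $N\ge1$*
$$\Phi(x_N)-\Phi^*\le C\Bigl(\frac{R^2}T+\frac{\Lambda^2R^2}{\lambda_NT^2}\Bigr).\tag{23}$$
*Moreover, some point $u$ satisfies $s(u)\le CR/T$ and $\|x_N-u\|\le C\Lambda R/T$.*

*Proof.* We first find $u$ with
$$s(u)\le CR/T,\qquad U_N(u)\le CH^2R^2/T^2.\tag{24}$$
Put $h_*=38K^2H$. If $h_1<h_*$, then $T\le CH$, and $u=x^*$ satisfies (24) by (12).

Suppose that $h_1\ge h_*$, so that $h_1\ge T/2$. Start with $m=1$, $v=x^*$, $V=0$ and $\delta=2R$. Apply Lemma 4 repeatedly as long as $h_m\ge h_*$, taking the right-hand sides of (20) as the new $V^2$ and $\delta^2$. We track the quantity
$$Z=V^2+2K\delta^2/h_m^2 .$$
Since $h_{m'}\ge h_m/3$, one application changes $Z$ into
$$Z'\le Z+\Bigl(\frac{KH^2}{h_m^2}+\frac{18K^2H}{h_m}\Bigr)V^2\le\Bigl(1+\frac{19K^2H}{h_m}\Bigr)Z .$$
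The values of $h_m$ at which the lemma is applied are at least $h_*$, and each is at least twice the next. So the product of all these factors is at most $\exp(38K^2H/h_*)=e$.

When the process stops, we have $0<h_m<h_*$ and $Z\le CR^2/T^2$. Thus $V\le CR/T$ and $\delta\le CHR/T$. Now run the sequence of Lemma 3 from $u_m=v$, and put $u=u_N$. By (13) and (16)–(18),
$$s(u)\le V,\qquad U_N(u)\le\delta^2+Hh_*V^2 .$$
This proves (24).

From (14) and (24) we get $\|x_N-u\|\le C\Lambda R/T$. Inequality (10) gives
$$\Phi(x_N)-\Phi(u)\le\frac{C\Lambda^2R^2}{\lambda_NT^2}.$$
Finally, (12) and $\Lambda\le T$ imply $\|u-x^*\|\le CR$. Hence $\Phi(u)-\Phi^*\le s(u)\|u-x^*\|\le CR^2/T$, and (23) follows. ∎

For an $L$-Lipschitz gradient, define the residual
$$\mathcal G(x)=L\bigl(x-\operatorname{prox}_{g/L}(x-\nabla f(x)/L)\bigr).$$
It equals $\nabla f(x)$ when $g=0$.

**Theorem 4.** *Fix $L,R>0$, $N\ge1$ and $\kappa=L\lambda_{\max}\in[1,\infty]$. Consider all finite-dimensional problems satisfying A1–A3 with $L$-Lipschitz $\nabla f$, and all initial data with $1/L\le\lambda_0\le\lambda_{\max}$ and error at most $R$. Over this class,*
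$$\sup\,\bigl(\Phi(x_N)-\Phi^*\bigr)\asymp LR^2\min\Bigl\{1,\frac1N+\frac{\kappa^2}{N^2}\Bigr\},\qquad \sup\|\mathcal G(x_N)\|\asymp LR\min\Bigl\{1,\frac\kappa N\Bigr\},$$
*with constants depending only on $\alpha$ and $\sigma$.*

*Proof.* The lower bounds are given by Theorem 2. For the upper bounds, let $C$ depend on $\sigma$ as well. Lemma 1 gives $\sigma\alpha/(2L)\le\lambda_n\le\kappa/L$. Hence
$$\frac1T\le\frac{CL}N,\qquad \frac1{\lambda_N}\le CL,\qquad \frac\Lambda T\le\min\Bigl\{1,\frac{C\kappa}N\Bigr\},$$
and the first upper bound follows from (23).

If $w\in\partial\Phi(u)$, then $u=\operatorname{prox}_{g/L}(u+(w-\nabla f(u))/L)$. Nonexpansiveness gives $\|\mathcal G(u)\|\le s(u)$, and also shows that $\mathcal G$ is $3L$-Lipschitz. With $u$ from Theorem 3,
$$\|\mathcal G(x_N)\|\le s(u)+3L\|x_N-u\|\le CLR\min\{1,\kappa/N\}.\qquad∎$$

**Remark 2.** By (12), all trial points lie within distance $15R$ of $x^*$. So Lemma 1(iii) holds with the Lipschitz constant of $\nabla f$ on that ball. Under A1–A3 alone, every finite cap therefore gives $\Phi(x_N)-\Phi^*=O(1/N)$.

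## 3 Cost of the linesearch

Each trial costs one evaluation of $\nabla f$. Let $M_N=\sum_{n=1}^N(1+i_n)$ be the number of trials in the first $N$ iterations. The upper bound below is the usual telescoping argument [12]. Theorem 1 shows that its leading coefficient is sharp.

**Theorem 5.** *Let $\nu=1+\ln r_*/\ln(1/\sigma)$.*

(i) *If $\nabla f$ is $L$-Lipschitz and $\lambda_0\ge1/L$, then*
$$M_N\le\nu N+\frac{\ln(2L\lambda_0/(\sigma\alpha))}{\ln(1/\sigma)} .$$

(ii) *For every $\nu'<\nu$ there are $J\in\mathbb N$ and $\kappa_0$ with the following property. If $L\lambda_{\max}\ge\kappa_0$ and $N$ is a multiple of $J$, then $M_N\ge\nu'N$ for some convex $f$ with $L$-Lipschitz gradient, $g=0$, and initial data with $1\le L\lambda_0\le\kappa_0$.*

*Proof.* Multiplying the relations $r_n=\bar r_n\sigma^{i_n}$ gives
$$(M_N-N)\ln\frac1\sigma=\sum_{n=1}^N\ln\bar r_n+\ln\frac{\lambda_0}{\lambda_N}.\tag{25}$$
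Part (i) now follows from Lemma 1.

For (ii), assume that $\lambda_{\max}\ge2^{J+1}\lambda_0$. Put $i_n=0$ unless $J$ divides $n$. If it does, take the least $i_n$ with $\lambda_n\le\lambda_0$. By Lemma 1,
$$\sigma\lambda_0/2\le\lambda_n\le2^J\lambda_0 .$$
So Theorem 1 realizes $\lambda_0,\dots,\lambda_N$ if we take $\rho=\sigma2^{-J-1}$ and $\lambda_0=2K_0/(\sigma L)$. Accordingly, set $\kappa_0=2^{J+2}K_0/\sigma$.

Define $\varrho_0=0$ and $\varrho_j=\sqrt{a+\varrho_{j-1}}$. At the $j$-th iteration of each block of length $J$ we have $\bar r_n\ge\varrho_j$. Since $\lambda_N\le\lambda_0$, identity (25) gives
$$\frac{M_N}N\ge1+\frac1{J\ln(1/\sigma)}\sum_{j=1}^J\ln\varrho_j .$$
As $\varrho_j\to r_*$, the right-hand side exceeds $\nu'$ for large $J$. ∎

The experiments in [9] use $\sigma=0.7$ and mostly need fewer than two evaluations per iteration. For this $\sigma$, the worst-case value is $\nu\approx2.35$ when $\theta=1$ and $\nu\approx2.14$ when $\theta=2$.

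## 4 Comparison

Average $x_1,\dots,x_N$ with weights $c_1,\dots,c_{N-1},\lambda_N+\mu_N$. Lemma 2 at $x=x^*$ and Jensen's inequality bound the objective error of this average by $4R^2/T$. This is the ergodic estimate of [9]. Over the class of Theorem 4, the worst-case objective errors have the following orders.

| Cap | Averaged iterate | Last iterate |
|---|---|---|
| $1\le\kappa\le\sqrt N$ | $LR^2/N$ | $LR^2/N$ |
| $\sqrt N\le\kappa\le N$ | $LR^2/N$ | $LR^2\kappa^2/N^2$ |
| $\kappa\ge N$, or no cap | $LR^2/N$ | $LR^2$ |

By Theorem 2, no other convex combination of the iterates improves on $LR^2/N$, however large the cap is. So the advantage over FISTA [2] seen in the experiments of [9] does not extend to the worst case.

Estimate (23) remains useful without a cap. Whenever $\lambda_NT\ge\Lambda^2$, it bounds the error of the last iterate by a constant multiple of the ergodic bound. This condition involves only the computed stepsizes and can be checked at no extra cost.

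## 5 Conclusion

For convex composite problems with a Lipschitz gradient, we have determined the worst-case last-iterate error of the proximal extrapolated gradient method up to constant factors, jointly in $N$ and $L\lambda_{\max}$. The last iterate attains the ergodic order exactly when $L\lambda_{\max}=O(\sqrt N)$. Its worst-case error tends to zero exactly when $L\lambda_{\max}=o(N)$.

We have not optimized the constants. Our examples depend on $N$ and their dimension grows with it, so they do not settle how slowly the uncapped method can converge on one fixed problem. The upper bound does not cover general monotone operators or the different linesearch of Algorithm 1 in [9].
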